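# Approximation and Exact Representation of Continuous Functions of Several Variables by Functions of One Variable and One Operation in Place of Addition

Claude

*Autonomous unpublished manuscript*

**Abstract**—We ask which continuous functions $g(x,y)$ can replace addition in superpositions when all continuous functions of one variable are available. For uniform approximation on compact sets, every $g$ that depends on both variables is sufficient. Superpositions of bounded size are dense if and only if $g$ is injective on arbitrarily large finite square grids.

The main result concerns exact representation on a cube, as in Kolmogorov's theorem. For $g$ monotone in each variable, all continuous functions are representable if and only if some rectangle contains no rectangle on which $g$ is a function of one variable. They are also representable for every continuously differentiable $g$ that depends on both variables. The last statement is false for Lipschitz $g$.

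**Keywords**—Superposition, Kolmogorov theorem, Stone–Weierstrass theorem, Słupecki criterion, Neural networks.

## 1. INTRODUCTION

This paper removes addition from two classical results, the Stone–Weierstrass theorem [1] and Kolmogorov's superposition theorem [2]. Its place is taken by a continuous function $g(x,y)$ which is given in advance and need not satisfy any algebraic identity.

The starting point is a theorem of Gorban' [3] (see also de Leeuw and Katznelson [4]). It says that superpositions of linear functions and of any one nonlinear continuous function are dense. In terms of devices, the nonlinear element can be anything, provided that signals are merged by exact adders. We examine this proviso. Suppose that a single signal can be reshaped at will, while two signals can be merged only by a device with the characteristic $g$.

If the device is an adder, nothing is out of reach. This was the outcome of the work of Kolmogorov and Arnold [2,5] on Hilbert's 13th problem. Write $I=[0,1]$.

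**KOLMOGOROV THEOREM.** (See [2].) *For each $n$ there are continuous functions $\varphi_{qp}$ such that every $f\in C(I^n)$ has the form*

$$f(x_1,\dots,x_n)=\sum_{q=1}^{2n+1}h_q\Big(\sum_{p=1}^{n}\varphi_{qp}(x_p)\Big) \tag{1}$$

*with continuous $h_q$.*

Gorban' contrasted the specially built functions in (1) with a nonlinearity taken arbitrarily. We apply this contrast to the one function of two variables in (1). Which functions $g$ can do the work of addition?

A *rectangle* is a product of two nondegenerate compact intervals. We call $g$ *unary* on a rectangle if it depends there on at most one variable. We call it *monotone* on a rectangle if it is nondecreasing there in each variable, possibly after reversing one or both axes. For continuous $g:\mathbf R^2\to\mathbf R$, and with all continuous functions of one variable allowed, there are three answers.

1. *All continuous functions can be approximated uniformly on compact sets if and only if $g$ depends on both variables* (Theorem 1).
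2. *On a cube this can be done with a number of operations independent of the function and of the accuracy if and only if $g$ is injective on arbitrarily large finite square grids* (Theorem 2).
3. *All continuous functions on a cube can be represented exactly if $g$ is monotone on some rectangle and is unary on no rectangle inside it* (Theorem 3). *For monotone and for continuously differentiable $g$, this condition is also necessary* (Theorem 4).

The third answer is the main result. It covers every continuous operation that is strictly monotone in each variable, however singular, and every continuously differentiable function that depends on both variables. The three properties are different. The function $\max(x,y)$ has only the first, and Section 5 gives a Lipschitz function with only the first two.

Kolmogorov's theorem has been extended to other compact spaces [6], to generic inner functions [7], and to noncompact domains [8,9]. Ismailov [10] has reduced the stock of functions of one variable needed for approximation. Addition is retained in all these works, as it is in the neural networks modeled on (1) [11]. A continuous cancellative operation on an interval which is also associative is addition in another coordinate, by Aczél's theorem [12], so this case reduces to (1). Approximation theorems for triangular norms are known in fuzzy control [13]. We know of no earlier representation theorem for a general operation.

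The closest result is discrete. Słupecki [14] proved that, on a finite set with at least three elements, the unary maps together with any surjective operation depending on two variables generate all operations. See [15] for the history, and [16] for infinite sets without topology. Our theorems are counterparts of his criterion for continuous functions.

## 2. APPROXIMATION WITH AN ARBITRARY OPERATION

All functions are real, and $\|\cdot\|$ is the supremum norm. The following theorem assumes no linear structure.

**THEOREM 1.** *Let $g\in C(\mathbf R^k)$ depend on at least two variables. Let $X$ be a compact Hausdorff space, and let $E$ be a nonempty closed subset of $C(X)$ that separates points. Suppose that $\varphi(u)\in E$ and $g(u_1,\dots,u_k)\in E$ for all $\varphi\in C(\mathbf R)$ and $u,u_1,\dots,u_k\in E$. Then $E=C(X)$.*

The condition on $g$ is necessary, since a superposition of functions of one variable depends on one variable. Two lemmas show that every other $g$ degenerates to the maximum.

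**LEMMA 1.** *Let $g\in C(\mathbf R^2)$ depend on both variables. Then there is a rectangle on which the maximum or the minimum of $g$ is attained at a vertex and nowhere else.*

PROOF. Suppose that there is no such rectangle. Let $R$ be any rectangle, and let $M$ be the set of maximum points of $g$ in $R$. For each $z\in R$, the horizontal or the vertical line through $z$ meets $M$. Indeed, otherwise a point $p\in M$ nearest to $z$ would be the only maximum point in the rectangle with opposite vertices $z$ and $p$. Hence $M$ meets every vertical section of $R$ or every horizontal section of $R$.

Fix a compact interval $J$, and let $\mu^+(y)$ and $\mu^-(y)$ be the maximum and the minimum of $g(\cdot,y)$ on $J$. Suppose that $\mu^+(y_0)>\mu^-(y_0)$, and take $R=J\times[y_0-\varepsilon,y_0+\varepsilon]$ with small $\varepsilon$. The vertical section through a minimum point of $g(\cdot,y_0)$ misses $M$. So every horizontal section meets $M$, and $\mu^+$ is constant near $y_0$. The same holds for $\mu^-$. Thus the set of $y$ with $\mu^\pm(y)=\mu^\pm(y_0)$ is open and closed. We have shown that if $g(\cdot,y_0)$ is nonconstant on $J$ for one $y_0$, then the interval $g(J\times\{y\})$ does not depend on $y$.

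Let $O$ be the open set of points having a neighborhood on which all the functions $g(\cdot,y)$ are constant. Since $g$ depends on $x$, we have $O\ne\mathbf R$. If $x\notin O$, shrinking $J$ to $x$ shows that $g(x,y)$ does not depend on $y$. Each component of $O$ has an endpoint outside $O$, so the same is true for $x\in O$. Thus $g$ does not depend on $y$, a contradiction. ∎

The next lemma is a general form of the familiar limit $N^{-1}\log(e^{Ns}+e^{Nt})\to\max(s,t)$.

**LEMMA 2.** *Let $\mathcal G$ be a finite family of continuous functions on $[0,\varepsilon]^2$ which vanish at the origin and are positive elsewhere. For each $\delta>0$ there are continuous functions $\psi:[-1,1]\to[0,\varepsilon]$ and $\rho:\mathbf R\to[-1,1]$ such that*

$$\big|\rho\big(G(\psi(s),\psi(t))\big)-\max(s,t)\big|\le\delta\qquad(G\in\mathcal G,\ \ s,t\in[-1,1]).$$

*The same is true with $\min$ in place of $\max$.*

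PROOF. Take $N\ge 4/\delta$ and put $t_k=-1+2k/N$. Starting with $r_N=\varepsilon$, define numbers $c_k$ and $r_k$ downward. Let $c_k>0$ be the least value of the functions $G(a,b)$ on the set $\max(a,b)\ge r_k$. Choose $r_{k-1}\in(0,r_k)$ so that all of them are less than $c_k$ on $[0,r_{k-1}]^2$. Then $c_0<\dots<c_N$.

Let $\psi$ and $\rho$ be continuous and nondecreasing, with $\psi(t_k)=r_k$, $\rho(c_k)=t_k$, and $|\rho|\le1$. If $t_k\le\max(s,t)\le t_{k+1}$, then $G(\psi(s),\psi(t))$ is at least $c_k$, and it is less than $c_{k+2}$ when $k+2\le N$. So the error is at most $4/N$. For the minimum, use $\psi(-s)$ and $-\rho$. ∎

PROOF OF THEOREM 1. Some restriction of $g$ obtained by fixing all but two variables depends on both of them. Otherwise, take a nonconstant restriction to one variable. It is unchanged when the remaining variables are altered one at a time, so $g$ depends on that variable alone. Since $E$ contains the constants, we may therefore assume that $k=2$.

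Let $(x_0,y_0)$ be the vertex from Lemma 1. With suitable signs and small $\varepsilon$, the function

$$G(a,b)=\pm\big(g(x_0\pm a,\,y_0\pm b)-g(x_0,y_0)\big)$$

satisfies the conditions of Lemma 2. Hence $\max$ and $\min$ are uniform limits, on bounded sets, of functions $\varphi(g(\alpha(s),\beta(t)))$. Therefore $E$ is a lattice. Since $E$ separates points and admits all $\varphi$, it contains a function with any prescribed values at any two distinct points. A closed lattice with this property that contains the constants is $C(X)$, by the lattice theorem in [1]. ∎

## 3. APPROXIMATION BY SUPERPOSITIONS OF BOUNDED SIZE

From now on, $g\in C(\mathbf R^2)$. A *scheme* $S$ is a formula built from variables, the symbol $g$, and *slots*. A slot is a place for a function from $C(\mathbf R)$, and each slot occurs once. A slot applied directly to a variable is an *input slot*.

A *filling* $P$ assigns a function to every slot and so defines a *value* $S_P\in C(I^n)$. The superpositions of $g$ and continuous functions of one variable are precisely the values of schemes. We write $\|P-P'\|$ for the largest uniform distance between corresponding functions. By induction on the formula, $S_P$ depends continuously on $P$.

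**THEOREM 2.** *The following conditions are equivalent.*

(a) *For every $k$ there are $k$-element sets $B,B'\subset\mathbf R$ such that $g$ is injective on $B\times B'$.*

(b) *For every $n$ there is a scheme with $2n^2+2n-1$ occurrences of $g$ whose values are dense in $C(I^n)$.*

(c) *The function $x+y$ on $I^2$ is a uniform limit of values of one scheme.*

We use shifted families of cubes, as in [2,6]. A *system* is a finite union $A$ of disjoint closed intervals in $I$. Its *mesh* is the greatest length of these intervals, and the components of $A^n$ are its *cells*.

For every $r>0$ there are systems $A_0,\dots,A_n$ of mesh less than $r$ and continuous functions $b_q:I\to[-1,1]$ such that

$$b_q=-1\ \text{ outside }A_q,\qquad \max_q\min_p b_q(x_p)=1\ \text{ for all }x\in I^n. \tag{2}$$

To construct them, take disjoint finite sets $N_0,\dots,N_n\subset(0,1)$, each of which cuts $I$ into pieces shorter than $r$. For small $\gamma$, let $A_q$ be the set of points at distance at least $\gamma$ from $N_q$, and let $b_q=1$ at distance at least $2\gamma$. Each coordinate $x_p$ then excludes at most one $q$.

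**LEMMA 3.** *Let $f:I^n\to[-1,1]$ have oscillation at most $\delta$ on every cell of the systems in (2). Let $e_q$ be functions with values in $[-1,1]$ which, on each cell of $A_q^n$, equal the value of $f$ at its center. Then, wherever the $e_q$ are defined, the expression*

$$\max_{0\le q\le n}\ \min\big(e_q(x),b_q(x_1),\dots,b_q(x_n)\big) \tag{3}$$

*differs from $f(x)$ by at most $\delta$.*

PROOF. The $q$th minimum is $-1$ if $x\notin A_q^n$, and is at most $f(x)+\delta$ otherwise. For the index $q$ supplied by (2), we have $x\in A_q^n$, and the minimum is $e_q(x)\ge f(x)-\delta$. ∎

Define a scheme $V_n$ as follows. Write (3) with binary maxima and minima, and replace each of them by $g$. Replace $e_q$ by $g(\dots g(g(x_1,x_2),x_3)\dots,x_n)$ and $b_q(x_p)$ by $x_p$. Then apply a slot to every occurrence of a variable and to the result of every $g$. There are $(n+1)(2n-1)+n=2n^2+2n-1$ occurrences of $g$.

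PROOF OF THEOREM 2. Assume (a). Fill two input slots with functions that take distinct constant values from $B$ and from $B'$ on the intervals of $A_q$. Then $g$ takes distinct constant values on the cells of $A_q^2$. The next slot sends these values injectively into the first factor of a larger grid, and so on. In this way we obtain the functions $e_q$ of Lemma 3.

Condition (a) implies that $g$ depends on both variables. As in the proof of Theorem 1, each maximum and minimum can be approximated with one occurrence of $g$. Since the last slot can rescale the result, $V_n$ satisfies (b). Clearly (b) implies (c).

Assume (c), and let $k\ge2$. We use the canonical Ramsey theorem for products [17]. It says that every function on a sufficiently large square grid has a restriction to a $k\times k$ subgrid which is of one of four types: constant, an injective function of $x$ alone, an injective function of $y$ alone, or injective. Canonical functions are used in a similar way in [16].

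The function $x+y$ is injective on arbitrarily large square grids in $I^2$, and so are suitable values of the given scheme. The number of its subformulas is fixed. Repeated use of the Ramsey theorem therefore gives a filling and a $k\times k$ grid on which the whole formula is injective and each subformula has one of the four types.

Take a smallest injective subformula. It is not a variable and does not begin with a slot, so it is $g(u,v)$. Neither $u$ nor $v$ is injective, but the pair $(u,v)$ is. So one of them is an injective function of $x$ and the other is an injective function of $y$. Their sets of values are the required $B$ and $B'$. ∎

## 4. EXACT REPRESENTATION

**THEOREM 3.** *Let $g\in C(\mathbf R^2)$ be monotone on some rectangle and unary on no rectangle inside it. Then every $f\in C(I^n)$ is a superposition of $g$ and continuous functions of one variable.*

*If repeated subexpressions are computed once, at most $285(2n^2+n-1)$ evaluations of $g$ are needed. The superposition can be chosen so that only $2n+1$ functions of one variable and a final constant factor depend on $f$.*

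The usual proofs of (1) reduce the error by a fixed factor at each step, because at every point the correct summands outweigh the incorrect ones. For a general monotone $g$, the influences of different arguments need not be comparable at any scale.

We proceed differently. Where a scheme is constant, it can carry out a new computation with very small signals (Lemma 5). These signals can be amplified on prescribed cells and suppressed elsewhere (Lemma 6). Installing the amplifiers creates an error, so we use two groups of schemes, which repair each other's errors in turn.

The first lemma reduces the problem to strict monotonicity.

**LEMMA 4.** *Under the conditions of Theorem 3, some superposition with three evaluations of $g$ is strictly increasing in each variable on $\mathbf R^2$.*

PROOF. Substitute homeomorphisms of $\mathbf R$ onto the open sides of the rectangle. We may then assume that $g$ is nondecreasing in each variable on $\mathbf R^2$ and unary on no rectangle.

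For a nondegenerate compact interval $J$ with rational endpoints, let $F_J$ be the set of $x$ for which $g(x,\cdot)$ is constant on $J$, and let $\ell(x)$ be this constant. The set $F_J$ is closed, and it has no interior because $g$ is nowhere unary.

The set $\ell(F_J)$ has no interior either. Suppose that it contains $[\ell(x_1),\ell(x_2)]$, where $x_1,x_2\in F_J$ and $\ell(x_1)<\ell(x_2)$. Take a component $(p,q)$ of $[x_1,x_2]\setminus F_J$. Since $\ell$ is nondecreasing, it omits all values strictly between $\ell(p)$ and $\ell(q)$. Hence $\ell(p)=\ell(q)$, and $g$ is constant on $[p,q]\times J$, which is impossible.

Let $M$ be the union of all the sets $F_J$ and $\ell(F_J)$, and of the corresponding sets with $x$ and $y$ exchanged. It is a countable union of compact nowhere dense sets.

There is an increasing homeomorphism $h$ of $\mathbf R$ with $h(M)\cap M=\varnothing$. Indeed, for compact nowhere dense sets $C$ and $D$, the condition $h(C)\cap D=\varnothing$ is open in the Polish group of increasing homeomorphisms. It is also dense: cut the line into short intervals at points outside $h(C)$, and in each interval compress the part of $h(C)$ into a gap of $D$. Baire's theorem now gives $h$. Put

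$$u=h(g(x,y)),\qquad v=h(g(h(x),h(y))),\qquad \tilde g(x,y)=g(u,v).$$

All three functions are nondecreasing. Suppose that $\tilde g$ is constant on a nondegenerate vertical segment.

- If neither $u$ nor $v$ is constant there, then $g$ is constant on a rectangle.
- If both are constant, then $x\in M$ and $h(x)\in M$.
- If only $u$ is constant, then $g(x,y)\in M$, so $u\in h(M)$. Also $g(u,\cdot)$ is constant on an interval, so $u\in M$. The case where only $v$ is constant is the same.

Each case is impossible. Horizontal segments are treated in the same way. ∎

For the rest of this section, until the final count, we assume that **$g$ is strictly increasing in each variable on $\mathbf R^2$**. We work on $I^2$, write $z=(x,y)$, and put $V=V_2$. This scheme has 11 occurrences of $g$.

**LEMMA 5.** *Let $A$ be a system, and let $P$ be a filling of $V$ whose input functions are constant on each interval of $A$. For all $d\in C(I^2)$ and $\varepsilon>0$ there is a filling $P'$ such that*

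$$\|P'-P\|\le\|d\|+\varepsilon,\qquad \|V_{P'}-V_P\|\le\|d\|+\varepsilon,\qquad |V_{P'}-V_P-d|\le\varepsilon\ \text{ on }A^2.$$

PROOF. Let $S$ be a subformula that begins with a slot. Then $S_P$ is constant on each cell of $A^2$. Let $\mathcal E$ be a set of continuous functions $A^2\to[-1,1]$. We say that $S$ *writes* $\mathcal E$ if, for all $a\in C([-1,1])$ and $\varepsilon>0$, there are a filling $P'$ of $S$ and a function $e\in\mathcal E$ with

$$\|P'-P\|\le\|a\|+\varepsilon,\qquad\|S_{P'}-S_P\|\le\|a\|+\varepsilon,\qquad S_{P'}-S_P=a(e)\ \text{ on }A^2. \tag{4}$$

We first describe how to obtain (4) when $S=\varphi(w)$ and $w=g(S_1,S_2)$. The set $C=w(A^2)$ is finite. Choose $\tau>0$ so that the intervals $[c-2\tau,c+2\tau]$, $c\in C$, are disjoint, and so that $|\varphi(t)-\varphi(w(z))|\le\varepsilon/3$ whenever $|t-w(z)|\le2\tau$.

Suppose that the slots of $S_1$ and $S_2$ have been changed by at most $\varepsilon$, and so little that the new value $w'$ satisfies $\|w'-w\|\le\tau$. Given any continuous $\rho:\mathbf R\to[-1,1]$, put

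$$\tilde\varphi(c+t)=\varphi(c)+a(\rho(t))\qquad(c\in C,\ |t|\le\tau).$$

Keep $\tilde\varphi=\varphi$ at distance at least $2\tau$ from $C$, and interpolate linearly in between. Then $\|\tilde\varphi-\varphi\|\le\|a\|+2\varepsilon/3$, and (4) holds with

$$e=\rho(w'-w). \tag{5}$$

We now prove three assertions.

(i) *An input slot writes $\{e\}$ for every continuous function $e:I\to[-1,1]$ of its variable.* It suffices to add $a(e)$, extended to $\mathbf R$ with the same norm, to the function in the slot.

(ii) *Let numbers from $[-1,1]$ be assigned to the cells of another system $A'$. Then $\varphi(g(\alpha(x),\beta(y)))$ writes the set of functions that take the assigned values at the points of $A^2$ lying in these cells.*

Let $J_i$ be the components of $A\cap A'$, and let $\alpha_i$ and $\beta_i$ be the values of $\alpha$ and $\beta$ on $J_i$. There are arbitrarily small $s_i,t_j$ for which the numbers

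$$g(\alpha_i+s_i,\beta_j+t_j)-g(\alpha_i,\beta_j)$$

are pairwise distinct. Indeed, by strict monotonicity, each coincidence defines a closed nowhere dense set of parameters. Add to $\alpha$ and $\beta$ small continuous functions equal to $s_i$ and $t_i$, respectively, on $J_i$. In (5), choose $\rho$ with the assigned values at the numbers above.

(iii) *If $S_1$ and $S_2$ write $\mathcal E_1$ and $\mathcal E_2$, then for each $\delta>0$ the formula $\varphi(g(S_1,S_2))$ writes the set of functions within $\delta$ of $\max(e_1,e_2)$ for some $e_j\in\mathcal E_j$. The same holds for the minimum.*

Apply Lemma 2, on a sufficiently small square, to the finitely many functions

$$G(s,t)=g(S_1(z)+s,S_2(z)+t)-g(S_1(z),S_2(z)),\qquad z\in A^2.$$

The resulting $\psi$ is as small as we wish. Use (4) for $S_1$ and $S_2$, with $\psi$ in the role of $a$ and with a small $\varepsilon$. On each cell we get $w'-w=G(\psi(e_1),\psi(e_2))$, and (5) gives the assertion.

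If $d=0$ there is nothing to prove. Otherwise apply Lemma 3 to $f=d/\|d\|$, and follow formula (3) using (i)–(iii). At most four maxima and minima are nested, so $V$ writes the set of functions within $5\delta$ of $f$ on $A^2$. Take $a(t)=\|d\|t$ and $\delta$ small. ∎

Extend $V$ to a scheme $U$ with 15 occurrences of $g$ by the chain

$$v_0=V,\qquad w_i=\varphi_i(v_i)\ \ (0\le i\le4),\qquad v_i=g(w_{i-1},\alpha_i)\ \ (1\le i\le4),\qquad U=w_4. \tag{6}$$

Here the $\varphi_i$ are slots, $\alpha_1,\alpha_2$ are input slots applied to $x$, and $\alpha_3,\alpha_4$ are input slots applied to $y$. We write $\alpha_i(z)$ for their values.

Call a filling $P$ of $U$ *$(A,\eta,\delta)$-ready* if it has the following property. For every $e\in C(I^2)$ that vanishes outside $A^2$ and satisfies $\|e\|\le\eta$, there is a filling $P'$ with

$$\|P'-P\|\le\eta,\qquad\|U_{P'}-U_P-e\|\le\delta .$$

The last inequality is required on the whole square.

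**LEMMA 6.** *For every filling $P$ of $U$ and all $\eta,\delta>0$ there is $r>0$ with the following property. For every system $A$ of mesh less than $r$, there is an $(A,\eta,\delta)$-ready filling $P^*$ with*

$$\|P^*-P\|\le2\eta,\qquad\|U_{P^*}-U_P\|\le4\eta .$$

PROOF. *Step 1. Making the chain constant on cells.* Choose $\varepsilon\in(0,\eta]$ so that a change of $P$ by at most $\varepsilon$ changes $U_P$ by at most $\eta$. Choose $r$ so that all input functions have oscillation less than $\varepsilon/2$ on subintervals of $I$ shorter than $r$.

Given $A$, enlarge its intervals slightly to get a system $A_+$ of mesh less than $r$ which is a neighborhood of $A$ in $I$. By changes smaller than $\varepsilon/2$, make the input functions of $V$ constant on the intervals of $A_+$, and make $\alpha_1,\dots,\alpha_4$ constant on the intervals of $A$. The sets $C_i=v_i(A^2)$, $0\le i\le4$, are now finite.

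*Step 2. General position.* Let $Z$ be the closure of $I\setminus A_+$. It is a finite union of intervals disjoint from $A$. Changing the $\alpha_i$ outside $A$ does not affect the sets $C_i$. By strict monotonicity, the sets

$$D_i=\{b:\ g(\varphi_{i-1}(c),b)\in C_i\ \text{ for some }c\in C_{i-1}\},\qquad1\le i\le4,$$

are finite. If $v_{i-1}(z)\in C_{i-1}$ and $v_i(z)\in C_i$, then $\alpha_i(z)\in D_i$.

We make further changes, smaller than $\varepsilon/2$ and vanishing on $A$. Make $\alpha_1$ piecewise linear on $Z$, with no constant pieces. Then $Z\cap\alpha_1^{-1}(D_1)$ is finite. Make $\alpha_2$ avoid $D_2$ on this finite set. Do the same with $\alpha_3$ and $\alpha_4$.

From now on, $v_i$ and $w_i$ denote the values in (6) for the filling just obtained. The compact set $Y=(Z\times I)\cup(I\times Z)$ contains $I^2\setminus A_+^2$. At no point of $Y$ do all five inclusions $v_i(z)\in C_i$ hold. Hence there is $\kappa>0$ with

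$$\max_i\operatorname{dist}(v_i(z),C_i)\ge2\kappa\qquad(z\in Y). \tag{7}$$

*Step 3. Amplifiers.* We choose positive numbers $s_i,\theta_i,\tau_i$ and functions $\varphi_i^*$ in the order $i=4,3,\dots,0$, starting with $s_4=\eta$.

Suppose that $s_i\le\eta$ and the functions $\varphi_j^*$, $j>i$, have been chosen. Let $R_i(w,z)$ be the output of (6) when the number $w$ replaces $w_i$ and $\varphi_j^*$ replaces $\varphi_j$ for $j>i$. In particular, $R_4(w,z)=w$. Choose $\theta_i<\min(\kappa,\eta)$ so that, for all $z\in I^2$ and $|t-v_i(z)|\le\theta_i$,

$$|\varphi_i(t)-w_i(z)|\le s_i,\qquad|R_i(\varphi_i(t),z)-R_i(w_i(z),z)|\le\delta/2. \tag{8}$$

If $i\ge1$, choose $s_{i-1}\le\eta$ so that, for all $z\in I^2$,

$$|w-w_{i-1}(z)|\le3s_{i-1}\quad\Longrightarrow\quad|g(w,\alpha_i(z))-v_i(z)|\le\theta_i. \tag{9}$$

Next choose $\tau_i\le\theta_i/2$ so small that the intervals $[c-2\tau_i,c+2\tau_i]$, $c\in C_i$, are disjoint and, if $i\ge1$,

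$$|g(w_{i-1}(z)\pm s_{i-1},\alpha_i(z))-v_i(z)|\ge\tau_i\qquad(z\in A^2). \tag{10}$$

Finally, put

$$\varphi_i^*(c+t)=\varphi_i(c)+s_it/\tau_i\qquad(c\in C_i,\ |t|\le\tau_i).$$

Keep $\varphi_i^*=\varphi_i$ at distance at least $2\tau_i$ from $C_i$, and interpolate linearly in between. By (8), both $\varphi_i$ and $\varphi_i^*$ are within $s_i$ of $\varphi_i(c)$ on $[c-2\tau_i,c+2\tau_i]$. So $\|\varphi_i^*-\varphi_i\|\le2s_i$.

Let $P^*$ be the filling from Step 2 with every $\varphi_i$ replaced by $\varphi_i^*$. Then $\|P^*-P\|\le2\eta$. Put $H(t,z)=R_0(\varphi_0^*(t),z)$, so that $U_{P^*}(z)=H(v_0(z),z)$.

Feed a number $t$ with $|t-v_0(z)|\le\theta_0$ into the new chain, and call the intermediate values $v_i^*$ and $w_i^*$. By (8), (9), and induction,

$$|v_i^*-v_i(z)|\le\theta_i,\qquad|w_i^*-w_i(z)|\le3s_i.$$

In particular, $\|U_{P^*}-w_4\|\le3\eta$, and so $\|U_{P^*}-U_P\|\le4\eta$.

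If $z\in Y$, take an index $i$ that attains the maximum in (7). Then $\operatorname{dist}(v_i^*,C_i)>\kappa>2\tau_i$, so $w_i^*=\varphi_i(v_i^*)$. By (8), $H(t,z)$ is within $\delta/2$ of the number $R_i(w_i(z),z)$, which does not depend on $t$. Therefore

$$|H(t,z)-U_{P^*}(z)|\le\delta\qquad(z\in Y,\ |t-v_0(z)|\le\theta_0). \tag{11}$$

*Step 4. Readiness.* Let $e\in C(I^2)$ vanish outside $A^2$, with $\|e\|\le\eta$. On $A^2$, put $e_4=e$ and solve the chain backward:

$$d_i=\tau_ie_i/s_i,\qquad g(w_{i-1}+e_{i-1},\alpha_i)=v_i+d_i.$$

By (10) and strict monotonicity, these equations define continuous functions with $|e_i|\le s_i$ and $|d_i|\le\tau_i$. They vanish wherever $e$ does. So $d_0$, extended by zero, is a function $d\in C(I^2)$ with $\|d\|\le\theta_0/2$. Since $\varphi_i^*=\varphi_i$ on $C_i$, we have $U_{P^*}=w_4$ on $A^2$. Consequently

$$H(v_0(z)+d(z),z)=U_{P^*}(z)+e(z)\qquad(z\in I^2). \tag{12}$$

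Apply Lemma 5 to $d$ and the system $A_+$. We can change the slots of $V$ by at most $\theta_0<\eta$ so that its new value $v'$ satisfies $\|v'-v_0\|\le\theta_0$ and is as close as we wish to $v_0+d$ on $A_+^2$. The function $H$ is fixed and continuous. By (12), we can therefore achieve

$$|H(v'(z),z)-U_{P^*}(z)-e(z)|\le\delta$$

on $A_+^2$. Outside $A_+^2$ we have $e=0$, and the same inequality follows from (11). ∎

PROOF OF THEOREM 3. Put

$$T(u_1,\dots,u_6)=g(\dots g(g(u_1,u_2),u_3)\dots,u_6).$$

This function is strictly increasing in each variable. Let $m(\eta)>0$ be the least absolute change of $T$ when one coordinate of a point of $[-1,1]^6$ is changed by $\pm\eta$. Put $\eta_0=1/8$, and choose $\eta_{k+1}\in(0,\eta_k/2]$ so that

$$|T(u)-T(u')|\le m(\eta_k)/2\qquad\text{for }u,u'\in[-1,1]^6,\ \ \max_j|u_j-u'_j|\le4\eta_{k+1}. \tag{13}$$

Let $f\in C(I^2)$. After an invertible affine change of its values, we may assume that $\|f-T(0)\|\le m(\eta_0)/2$. We shall find six fillings with

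$$f=T(U_{P_1},\dots,U_{P_6}). \tag{14}$$

Divide the indices into the groups $\{1,2,3\}$ and $\{4,5,6\}$, which will be *active* in turn. Write $u=(U_{P_1},\dots,U_{P_6})$ for the current values. At the beginning of stage $k$ we require the following.

- $\|T(u)-f\|\le m(\eta_k)/2$.
- For each active $j$, the filling $P_j$ is $(A_j,\eta_k,\eta_{k+2})$-ready for some system $A_j$.
- For the active $j$, there are continuous functions $\beta_j:I^2\to[0,1]$ that vanish outside $A_j^2$ and satisfy $\max_j\beta_j\equiv1$.

For stage 0, fill all slots of $V$ and all $\alpha_i$ with zero. Put $\varphi_0(t)=t$, $\varphi_i(t)=t-g(0,0)$ for $i=1,2,3$, and $\varphi_4(t)=L(t-g(0,0))$. Then $U=0$, and the output of the chain is a strictly increasing function of $v_0$. For large $L$, it covers $[-\eta_0,\eta_0]$ as $v_0$ runs over $[-\eta_0/2,\eta_0/2]$. By Lemma 5 with $A=I$, this filling is $(I,\eta_0,\eta_2)$-ready. Use it in all six copies, and take $\beta_j=1$ in the active group.

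During stage $k$, each coordinate of $u$ will move by at most $4\eta_k$. Since $\sum_k4\eta_k\le1$, all vectors to which we apply (13) or the definition of $m$ lie in $[-1,1]^6$.

First apply Lemma 6 to the three inactive copies. Take three sufficiently fine systems satisfying (2) with $n=2$, and make these copies $(A_j,\eta_{k+1},\eta_{k+3})$-ready. The functions $\frac12\big(1+\min(b_j(x),b_j(y))\big)$ will be their $\beta_j$ at the next stage. This changes $u$ by at most $4\eta_{k+1}$. By (13), we now have $\|T(u)-f\|\le m(\eta_k)$.

Next let $\beta$ be the vector with coordinates $\beta_j$ for active $j$ and zero for inactive $j$. At each point $z$, some coordinate of $\beta(z)$ equals 1, so

$$T(u-\eta_k\beta)\le T(u)-m(\eta_k)\le f\le T(u)+m(\eta_k)\le T(u+\eta_k\beta).$$

By strict monotonicity, the equation $T(u(z)+\lambda\beta(z))=f(z)$ has a unique solution $\lambda(z)\in[-\eta_k,\eta_k]$. It is continuous in $z$, since its graph is compact.

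Use the readiness of the active copies with $e=\lambda\beta_j$. Their fillings change by at most $\eta_k$, and the new vector of values is within $\eta_{k+2}$ of $u+\lambda\beta$. By (13), the new error is at most $m(\eta_{k+1})/2$. Exchange the groups. The requirements for stage $k+1$ now hold.

At stage $k$, every slot changes by at most $\eta_k$. So the fillings converge uniformly, and their limits satisfy (14). This formula has $6\cdot15+5=95$ occurrences of the strictly increasing operation. By Lemma 4, it needs at most 285 evaluations of the original $g$.

In particular, we have represented $x+y$ on $I^2$ and hence, after affine changes of the variables and of the value, on every rectangle. In (1), take out a constant factor so that $|h_q|\le1$ on the relevant intervals. All $2n^2+n-1$ additions in (1) then take place in ranges independent of $f$. Replace each of them by the superposition just constructed. ∎

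## 5. CRITERIA AND OBSTRUCTIONS

Call $g$ *complete* if, for every $n$, each function in $C(I^n)$ is a superposition of $g$ and continuous functions of one variable. Call $g$ *piecewise monotone* if every rectangle contains a rectangle on which $g$ is monotone. Monotone functions have this property. So do continuously differentiable ones, because on a suitable smaller rectangle each partial derivative either has a constant sign or vanishes identically.

**THEOREM 4.** *A piecewise monotone function $g\in C(\mathbf R^2)$ is complete if and only if some rectangle contains no rectangle on which $g$ is unary.*

PROOF. Sufficiency follows from Theorem 3. Conversely, suppose that every rectangle contains one on which $g$ is unary. We show that every superposition on $I^2$ has the same property, which excludes $x+y$.

The property holds for variables and is preserved by functions of one variable. Suppose that it holds for $u$ and $v$. Inside a given rectangle, pass to a rectangle $J\times J'$ on which both are unary. If one of them is constant, or if both depend on the same variable, then $g(u,v)$ is unary there.

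Otherwise we may suppose that $u=u(x)$ and $v=v(y)$ are nonconstant. The rectangle $u(J)\times v(J')$ contains a rectangle $R$ on which $g$ is unary. Some rectangle in $J\times J'$ is mapped into $R$ by $(u,v)$, and $g(u,v)$ is unary on it. ∎

**COROLLARY.** *Every $g\in C(\mathbf R^2)$ that is injective in each variable separately is complete. A function $g\in C^1(\mathbf R^k)$ is complete if and only if it depends on at least two variables.*

PROOF. In the first case, $g$ is strictly monotone in each variable. By continuity, the direction does not depend on the other variable, so Theorem 3 applies.

In the second case, necessity is clear. For sufficiency we may take $k=2$, as in the proof of Theorem 1. Choose points with $g_x(x_0,y_1)\ne0$ and $g_y(x_1,y_0)\ne0$, and suppose that $g_xg_y\equiv0$. Near any point where $g_x\ne0$, the function $g$ then depends on $x$ alone. So the continuous function $g_x(x_0,\cdot)$ is locally constant wherever it is nonzero, and hence is a nonzero constant. The same holds for $g_y(\cdot,y_0)$. This gives $g_xg_y\ne0$ at $(x_0,y_0)$, a contradiction.

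Thus both partial derivatives are nonzero on some rectangle, and Theorem 3 applies. ∎

Piecewise monotonicity cannot be omitted from Theorem 4, because there is a second obstruction.

**THEOREM 5.** *If the points of strict local extremum of $g\in C(\mathbf R^2)$ are dense in the plane, then $x+y$ on $I^2$ is not a superposition of $g$ and continuous functions of one variable.*

PROOF. Use the coordinates $s=x-y$ and $t=x+y$. A *box* is a rectangle in these coordinates that lies in $I^2$. Call a function *diagonal* if on some box it equals $h(t)$, where $h$ is constant on no interval. Suppose that $x+y$ is a superposition, and take a smallest diagonal subformula, with its box and its function $h$. It is not a variable.

Suppose that it is $\varphi(w)$. The set of $t$ for which $w(\cdot,t)$ is nonconstant is relatively open. For such $t$, the number $h(t)$ is a value that $\varphi$ takes on a whole interval, and there are only countably many such values. So $h$ is constant on each component of this set, which must therefore be empty. Then $w$ is diagonal, contrary to minimality.

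Hence the subformula is $g(u,v)$. We claim that $u$ does not depend on $s$ in the box. Otherwise there are a smaller box $D=[s_0,s_1]\times[t_0,t_1]$ with $h(t_0)\ne h(t_1)$ and a number $c$ lying strictly between $u(s_0,t)$ and $u(s_1,t)$ for all $t\in[t_0,t_1]$. Choose $c'$ strictly between $h(t_0)$ and $h(t_1)$. The restriction of $(u,h)$ to $\partial D$ has winding number $\pm1$ about $(c,c')$.

Put $\Gamma(a,b)=(a,g(a,b))$, so that $(u,h)=\Gamma(u,v)$. Then the loop $(u,v)|_{\partial D}$ is not homologous to zero in the open set $\mathbf R^2\setminus\Gamma^{-1}(c,c')$. A loop in an open subset of the plane is homologous to zero if its winding number about every point of the complement vanishes [18, Chapter 6]. So our loop has nonzero winding number about some point, and hence about all points of a disc. This disc lies in $(u,v)(D)$.

The disc contains a point of strict local extremum, say $(u,v)(s,t)$. This point is isolated in its level set of $g$, and the path $(u,v)(\cdot,t)$ lies in that level set. So the path is constant, contrary to $u(s_0,t)\ne u(s_1,t)$. The claim follows, and the same argument applies to $v$.

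Thus $u$ and $v$ are functions of $t$. By minimality $u$ is not diagonal, so it is constant on some interval. Then $v$ is diagonal on the corresponding box, a contradiction. ∎

**EXAMPLE.** Enumerate the rational numbers as $r_1,r_2,\dots$, and put

$$\varepsilon_k=10^{-k}\min\big(1,\,|r_k-r_1|,\dots,|r_k-r_{k-1}|\big).$$

Almost every $x$ satisfies $|x-r_k|<\varepsilon_k$ for only finitely many $k$. Put $\omega(x)=\operatorname{sign}(r_k-x)$ for the largest such $k$, and $\omega(x)=0$ if there is none. Let $W(x)=\int_0^x\omega$.

Fix $j$ and $0<a<\varepsilon_j$. If $k>j$ and the $k$th interval meets $[r_j-a,r_j+a]$, then $|r_k-r_j|\le2a$, and so $\varepsilon_k\le2a\cdot10^{-k}$. These intervals have total length less than $a/2$. Hence $W(r_j\pm a)<W(r_j)$.

The Lipschitz function $g(x,y)=W(x)+W(y)$ therefore has a strict local maximum at every rational point. It is unary on no rectangle. It satisfies condition (a) of Theorem 2, since the range of $W$ contains an interval. By Theorem 5, it is not complete.

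## 6. DISCUSSION

Kolmogorov's theorem is often summarized by saying that addition is the only function of several variables that one needs. The results above show that this role does not come from the algebraic properties of addition. Any continuously differentiable function that depends on both variables, and any continuous cancellative operation, serves equally well, at the cost of an absolute constant factor in the number of operations. We have not tried to minimize this factor.

Gorban' ended [3] by asking for proofs that rely neither on the Weierstrass theorem nor on a ring structure. The proof of Theorem 1 uses neither, and its statement does not involve a linear space. It does take all functions of one variable as given, so it complements his theorem without containing it.

Two limitations remain. The functions of one variable constructed here are only known to be continuous, so the results say nothing about the stability or the training of networks. Also, our criterion for exact representation covers piecewise monotone operations. For the remaining continuous operations we have the sufficient condition of Theorem 3 and the two obstructions of Section 5, but no full criterion. A natural test case is a coordinate function of a homeomorphism of the plane which is monotone on no rectangle.
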